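# A Short Proof of the Convergence Rate of Huber Estimators for Large-dimensional Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huber loss protects factor analysis against heavy-tailed errors. He, Li, Liu and Zhou (2023) showed that the minimizer of the element-wise Huber loss recovers factor loadings and scores at the same rate as principal component analysis. We give a short proof of this theorem, with no restriction on the relative size of the two dimensions and no moment condition. The key observation is that the entrywise square of the estimation error has low rank. This yields a deterministic error bound in terms of the spectral norms of two matrices with bounded independent entries. No preliminary consistency result, chaining, peeling, symmetrization or contraction is needed. The same observation gives short proofs of asymptotic normality and of the consistency of the estimated factor number, under conditions on the parameter space that the original arguments use implicitly.

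**Keywords:** Factor model; Hadamard product; Huber loss; Spectral norm.

## 1. Introduction

Factor models describe a large panel of time series through a few common shocks. The standard estimator is principal component analysis (PCA), whose asymptotic theory is due to Bai and Ng (2002) and Bai (2003), among others. As a least squares method, PCA is sensitive to heavy tails. This led Chen, Dolado and Gonzalo (2021) to study the quantile loss, and He et al. (2023) to study the loss of Huber (1964). For $N$ series observed over $T$ periods, the main theorem of He et al. (2023), their Theorem 3.1, states that the estimated loadings and scores have average squared error $O_p(1/\min\{N,T\})$.

The proofs of this rate known to us rely on empirical process theory. Following Chen, Dolado and Gonzalo (2021), He et al. (2023) first prove consistency, then bound a local entropy integral, and finally peel the parameter space into shells. Liu (2026) covers Lipschitz losses and dependent errors, again by an entropy bound, chaining and peeling. For nuclear norm penalized estimators, the usual route combines a random matrix bound with symmetrization, contraction and peeling; see Elsener and van de Geer (2018). If the second derivative of the loss is bounded below, a Taylor expansion and the spectral norm of the score matrix suffice, as in Chen, Fernández-Val and Weidner (2021). The Huber loss fails this condition because it is linear in the tails.

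We show that the elementary argument can nevertheless be made to work. The Huber loss is curved at every cell where the idiosyncratic error is small. If $W$ is the zero-one matrix of these cells and $\Delta$ is the error in the common component, the available curvature is $\sum_{i,t}W_{it}\Delta_{it}^2$. This is a *linear* function of the low-rank matrix $(\Delta_{it}^2)$. The inequality that controls the score term therefore also allows us to replace $W$ by its mean.

Both ingredients have precedents. Keeping only the observations with small errors is a standard device in Huber regression (Sun, Zhou and Fan, 2020). Controlling a sampled sum of squares through entrywise products and the spectral norm of the centered sampling pattern comes from matrix completion; see Heiman, Schechtman and Shraibman (2014), Bhojanapalli and Jain (2014), Chen and Li (2019) and Foucart et al. (2021). What we add is to treat the cells with small errors as the sampling pattern.

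This note makes two contributions. First, it proves the rate theorem in full. The whole proof consists of Section 2.2 and Appendix A, which includes proofs of the two textbook lemmas it uses. Second, it treats the two companion theorems of He et al. (2023) by the same method. In particular, asymptotic normality is obtained without a penalized Hessian or an entrywise approximation of its inverse. For each companion theorem we add an explicit condition on the parameter space, as explained in Section 3. The rate theorem needs neither condition.

Section 2 defines the estimator and derives the deterministic bound. Section 3 states the theorems, and Section 4 concludes. The remaining proofs are in the Appendix.

We use the following notation. For a matrix $A$, the spectral norm, Frobenius norm and largest absolute entry are $\|A\|$, $\|A\|_F$ and $\|A\|_{\max}$. For vectors, $\|\cdot\|$ is the Euclidean norm. We write $\langle A,B\rangle=\sum_{i,t}A_{it}B_{it}$, and $A\circ B$ for the entrywise product. For square $A$, $\operatorname{sgn}(A)$ is the diagonal matrix of the signs of the $A_{jj}$, with $\operatorname{sgn}(0)=1$. We put $n=\min\{N,T\}$. Positive constants $c,C$ do not depend on $N,T$ and may change from line to line.

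## 2. Methodology

### 2.1. The element-wise Huber estimator

The observations are
$$
Y_{it}=l_{0i}^\top f_{0t}+\epsilon_{it},\qquad 1\le i\le N,\quad 1\le t\le T,
$$
where $l_{0i},f_{0t}\in\mathbb R^r$ and $r$ is fixed. Let $L_0$ and $F_0$ have rows $l_{0i}^\top$ and $f_{0t}^\top$, and put $M_0=L_0F_0^\top$. For a fixed $\tau>0$, the Huber loss $H_\tau(x)$ equals $x^2/2$ if $|x|\le\tau$ and $\tau|x|-\tau^2/2$ otherwise. Its derivative $\psi$ is 1-Lipschitz and bounded by $\tau$. Define
$$
Q(M)=\sum_{i,t}H_\tau(Y_{it}-M_{it}).
$$

Call $(L,F)\in\mathbb R^{N\times r}\times\mathbb R^{T\times r}$ *normalized* if $L^\top L/N=I_r$ and $F^\top F/T$ is diagonal with positive non-increasing diagonal entries. Given $\mathcal L,\mathcal F\subset\mathbb R^r$, let $\Theta$ be the set of normalized pairs whose rows satisfy $l_i\in\mathcal L$ and $f_t\in\mathcal F$. The estimator $(\widehat L,\widehat F)$ is a minimizer of $Q(LF^\top)$ over $\Theta$, and $\widehat M=\widehat L\widehat F^\top$.

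### 2.2. A deterministic error bound

Define two $N\times T$ matrices by
$$
Z_{it}=\psi(\epsilon_{it}),\qquad W_{it}=1\{|\epsilon_{it}|\le\tau/2\}.
$$

We need one fact about the loss. Let $K\ge\tau/2$ and $\kappa=\tau/(4K)$. For all $e\in\mathbb R$ and $|x|\le K$,
$$
H_\tau(e-x)-H_\tau(e)+\psi(e)x
=x^2\int_0^1(1-s)\,1\{|e-sx|\le\tau\}\,ds
\ \ge\ \kappa\,1\{|e|\le\tau/2\}\,x^2. \tag{2.1}
$$
The equality is Taylor's formula. For the inequality, note that if $|e|\le\tau/2$, the indicator in the integral equals one for all $s\le\tau/(2K)$.

We also need one fact about matrices. If $A$ and $B$ have rank at most $q$, then for every $X$,
$$
|\langle X,A\rangle|\le\sqrt q\,\|X\|\,\|A\|_F,
\qquad
|\langle X,A\circ B\rangle|\le q\,\|X\|\,\|A\|_{\max}\|B\|_F. \tag{2.2}
$$
The first bound follows from the singular value decomposition of $A$ and the Cauchy–Schwarz inequality. The second is the first applied to $A\circ B$. This matrix has rank at most $q^2$, because $(ab^\top)\circ(cd^\top)=(a\circ c)(b\circ d)^\top$.

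**Proposition 2.1.** *Suppose $\mathbb EW_{it}\ge p>0$ for all $i,t$. If $\operatorname{rank}\Delta\le q$, $\|\Delta\|_{\max}\le K$ and $Q(M_0+\Delta)\le Q(M_0)$, then*
$$
p\,\|\Delta\|_F\le\kappa^{-1}\sqrt q\,\|Z\|+qK\,\|W-\mathbb EW\|.
$$

*Proof.* Summing (2.1) with $e=\epsilon_{it}$ and $x=\Delta_{it}$ gives $\kappa\langle W,\Delta\circ\Delta\rangle\le\langle Z,\Delta\rangle$. Hence, by (2.2),
$$
\begin{aligned}
p\|\Delta\|_F^2\le\langle\mathbb EW,\Delta\circ\Delta\rangle
&\le\kappa^{-1}\langle Z,\Delta\rangle-\langle W-\mathbb EW,\Delta\circ\Delta\rangle\\
&\le\big(\kappa^{-1}\sqrt q\,\|Z\|+qK\|W-\mathbb EW\|\big)\|\Delta\|_F. \qquad\blacksquare
\end{aligned}
$$

## 3. Theoretical Properties

### 3.1. Technical assumptions

All probabilities are conditional on the factors, which we treat as fixed.

**Assumption 1.** The sets $\mathcal L$ and $\mathcal F$ are compact, and $(L_0,F_0)\in\Theta$. The matrix $\Sigma_T=F_0^\top F_0/T=\operatorname{diag}(\sigma_{T,1},\dots,\sigma_{T,r})$ satisfies $\sigma_{T,j}\to\sigma_j$, where $\sigma_1>\dots>\sigma_r>0$.

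**Assumption 2.** The errors $\epsilon_{it}$ are independent.

**Assumption 3.** There is $p>0$ such that $\mathbb E\psi(\epsilon_{it})=0$ and $\mathbb P(|\epsilon_{it}|\le\tau/2)\ge p$ for all $i,t$.

Assumptions 1 and 2 are those of He et al. (2023). Their Assumption 3 requires finite second moments and continuous symmetric densities that are uniformly bounded below on compact sets. It implies ours: symmetry gives $\mathbb E\psi(\epsilon_{it})=0$, and a lower bound $\underline f$ on $[-\tau/2,\tau/2]$ gives $p=\tau\underline f$.

The next assumption, also theirs, is used only for the limiting distributions.

**Assumption 4.** We have $N\asymp T$, and the errors have densities that are uniformly bounded above on compact sets. With $D_{it}=1\{|\epsilon_{it}|\le\tau\}$, the limits
$$
\Phi_i=\lim\frac1T\sum_t\mathbb E(D_{it})f_{0t}f_{0t}^\top,\qquad
\Sigma_{L,i}=\lim\frac1T\sum_t\mathbb E(Z_{it}^2)f_{0t}f_{0t}^\top,
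$$
$$
\Psi_t=\lim\frac1N\sum_i\mathbb E(D_{it})l_{0i}l_{0i}^\top,\qquad
\Sigma_{F,t}=\lim\frac1N\sum_i\mathbb E(Z_{it}^2)l_{0i}l_{0i}^\top
$$
exist, and $\Phi_i$ and $\Psi_t$ are positive definite.

### 3.2. Asymptotic properties of the estimated loadings and scores

Let $\widehat S=\operatorname{sgn}(\widehat F^\top F_0/T)$. The main theorem is the following.

**Theorem 3.1.** *Under Assumptions 1–3, as $N,T\to\infty$,*
$$
\frac1N\|\widehat L-L_0\widehat S\|_F^2=O_p\Big(\frac1n\Big),\qquad
\frac1T\|\widehat F-F_0\widehat S\|_F^2=O_p\Big(\frac1n\Big).
$$

Asymptotic normality requires the true parameters to stay away from the boundary.

**Theorem 3.2.** *Let Assumptions 1–4 hold. Suppose that, for some fixed $\rho>0$, the balls of radius $\rho$ around all $l_{0i}$ and all $f_{0t}$ lie in $\mathcal L$ and $\mathcal F$, respectively. Then, for each $i$ and $t$,*
$$
\sqrt T(\widehat S\,\widehat l_i-l_{0i})\xrightarrow{d}\mathcal N(0,\Phi_i^{-1}\Sigma_{L,i}\Phi_i^{-1}),\qquad
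\sqrt N(\widehat S\widehat f_t-f_{0t})\xrightarrow{d}\mathcal N(0,\Psi_t^{-1}\Sigma_{F,t}\Psi_t^{-1}).
$$

He et al. (2023) do not list an interior point condition, but their proof sets the gradient at the estimator to zero. Some such condition is necessary. For example, if $r=1$, $\mathcal L=[0,1]$ and $l_{0i}=1$ for all $i$, the normalization forces $\widehat l_i=1$. We attach $\widehat S$ to the estimator so that the limiting covariance does not depend on it. This agrees with their statement under the convention $\widehat S=I_r$ adopted in their proof.

### 3.3. Rank minimization for the factor number

Fix $k>r$. Define $\Theta^k$ and the estimator $(\widehat L^k,\widehat F^k)$ as in Section 2.1, with $k$ columns and compact subsets of $\mathbb R^k$. Let $\widehat\sigma_1,\dots,\widehat\sigma_k$ be the diagonal entries of $\widehat F^{k\top}\widehat F^k/T$. For a threshold $P$, put $\widehat r=\#\{j:\widehat\sigma_j>P\}$.

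**Theorem 3.3.** *Let Assumptions 1–3 hold, and suppose that $M_0$ lies in the closure of $\{LF^\top:(L,F)\in\Theta^k\}$. If $P\to0$ and $nP\to\infty$, then $\mathbb P(\widehat r=r)\to1$.*

He et al. (2023) compare the estimator with the true parameter padded by zero columns. That pair is not normalized, so it does not belong to $\Theta^k$. The closure condition makes the comparison valid.

## 4. Conclusions and Discussions

The rate of the element-wise Huber estimator follows from one inequality for low-rank matrices, applied once to the estimation error and once to its entrywise square. The proof of Theorem 3.1 applies to any point of $\Theta$ whose loss does not exceed that of the truth.

Independence enters that proof only through the bound $\|Z\|+\|W-\mathbb EW\|=O_p(\sqrt{N+T})$. The theorem therefore holds under any dependence that preserves this bound. One example is a panel of independent series that are $m$-dependent in time, with $m$ fixed: split the columns into $m+1$ residue classes and apply Lemma A.1 to each. The argument does use the quadratic part of the Huber loss, and it does not cover the quantile loss as it stands.

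# Appendix

## A. Proof of Theorem 3.1

By compactness, we can fix $K\ge\tau/2$ with $2\|l\|\|f\|\le K$ for all $l\in\mathcal L$ and $f\in\mathcal F$. Then $\Delta=\widehat M-M_0$ satisfies the hypotheses of Proposition 2.1 with $q=2r$. The matrices $Z$ and $W-\mathbb EW$ each have independent, centered, bounded entries, so Lemma A.1 gives
$$
\|\widehat M-M_0\|_F\le C\sqrt{N+T} \tag{A.1}
$$
with probability at least $1-4e^{-2(N+T)}$. Since $(N+T)/(NT)\le2/n$, the theorem follows from Lemma A.2. ∎

### A.1. Complementary lemmas for Theorem 3.1

Both lemmas are standard. The first is a case of Vershynin (2018, Theorem 4.4.5), and the second is the argument of Davis and Kahan (1970).

**Lemma A.1.** *If an $N\times T$ matrix $X$ has independent centered entries with $|X_{it}|\le b$, then $\|X\|\le6b\sqrt{N+T}$ with probability at least $1-2e^{-2(N+T)}$.*

*Proof.* By comparing volumes, the unit spheres of $\mathbb R^N$ and $\mathbb R^T$ have $1/4$-nets with at most $9^N$ and $9^T$ points. Approximating the top singular vectors by net points shows that $\|X\|\le2\max|x^\top Xy|$, with the maximum taken over the nets. For unit vectors $x,y$, Hoeffding's inequality gives $\mathbb P(|x^\top Xy|>s)\le2e^{-s^2/(2b^2)}$. Take $s=3b\sqrt{N+T}$ and apply a union bound. ∎

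**Lemma A.2.** *Under Assumption 1 there is $\delta_0>0$ such that the following holds for all large $T$. If $\operatorname{rank}M\le r$ and $\delta=\|M-M_0\|_F/\sqrt{NT}\le\delta_0$, then $M$ has rank $r$, and every normalized factorization $M=LF^\top$ satisfies*
$$
\frac{\|L-L_0S\|_F}{\sqrt N}+\frac{\|F-F_0S\|_F}{\sqrt T}\le C\delta,\qquad S=\operatorname{sgn}(F^\top F_0/T).
$$

*Proof.* Put $\Gamma=MM^\top/(NT)$ and $\Gamma_0=M_0M_0^\top/(NT)$, so that $\|\Gamma-\Gamma_0\|\le C\delta$. By Weyl's inequality, for $j\le r$ the $j$th eigenvalue of $\Gamma$ is within $C\delta$ of $\sigma_{T,j}$. In particular, $M$ has rank $r$.

The $j$th columns $x_j$ of $L/\sqrt N$ and $x_{0j}$ of $L_0/\sqrt N$ are unit eigenvectors for the $j$th eigenvalues of $\Gamma$ and $\Gamma_0$. Hence $\|(\Gamma_0-\sigma_{T,j}I)x_j\|\le C\delta$. All other eigenvalues of $\Gamma_0$ are bounded away from $\sigma_{T,j}$, so the component of $x_j$ orthogonal to $x_{0j}$ has norm at most $C\delta$. Thus $\|L-L_0S\|_F\le C\delta\sqrt N$ for some diagonal sign matrix $S$. The identity
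$$
F-F_0S=(M-M_0)^\top L/N+M_0^\top(L-L_0S)/N
$$
gives the bound for $F$. Finally, $F^\top F_0/T=S\Sigma_T+O(\delta)$, which identifies $S$ when $\delta_0$ is small. ∎

## B. Proof of Theorem 3.2

**Definitions and notation.** Replace $(\widehat L,\widehat F)$ by $(\widehat L\widehat S,\widehat F\widehat S)$. This preserves $\widehat M$, the normalization and the row norms. Let $U=\widehat L-L_0$ and $V=\widehat F-F_0$ have rows $u_i^\top$ and $v_t^\top$, and let $\Delta=\widehat M-M_0$. Since $N\asymp T$, Theorem 3.1 and (A.1) give
$$
\|U\|_F+\|V\|_F=O_p(1),\qquad\|\Delta\|_F=O_p(\sqrt N).
$$

Put $\widehat Z_{it}=\psi(\epsilon_{it}-\Delta_{it})$. By Lemma B.1 below, there is a deterministic sequence $\eta\to0$ such that, with probability tending to one,
$$
\|\Delta\|_{\max}\le\eta,\qquad\widehat Z\widehat F=0,\qquad\widehat Z^\top\widehat L=0. \tag{B.1}
$$
Except in the proof of Lemma B.1, we work on this event. Let $J_{it}=1\{\,||\epsilon_{it}|-\tau|\le\eta\}$, so that $\mathbb EJ_{it}\le C\eta$ by Assumption 4. The slope of $\psi$ is 0 or 1 and changes only at $\pm\tau$. Therefore
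$$
\widehat Z=Z-D\circ\Delta+R,\qquad|R_{it}|\le J_{it}|\Delta_{it}|. \tag{B.2}
$$

**Proof.** Row $i$ of $\widehat Z\widehat F=0$ gives
$$
\sum_t\widehat Z_{it}f_{0t}=-\sum_tZ_{it}v_t-\sum_t(\widehat Z_{it}-Z_{it})v_t=o_p(\sqrt T).
$$
Here Lemma B.2 bounds the first sum on the right, and the second has norm at most $\eta\sqrt T\|V\|_F$. Substituting (B.2) and $\Delta_{it}=f_{0t}^\top u_i+v_t^\top\widehat l_i$, we obtain
$$
\Big(\frac1T\sum_tD_{it}f_{0t}f_{0t}^\top\Big)\sqrt T\,u_i
=\frac1{\sqrt T}\sum_tZ_{it}f_{0t}
-\frac1{\sqrt T}\Big(\sum_tD_{it}f_{0t}v_t^\top\Big)\widehat l_i
+\frac1{\sqrt T}\sum_tR_{it}f_{0t}+o_p(1).
$$

The matrix on the left converges in probability to $\Phi_i$. The first term on the right has bounded independent summands, so it converges to $\mathcal N(0,\Sigma_{L,i})$ by Lindeberg's theorem. The second term is $o_p(1)$ by Lemma B.2. The third has norm at most
$$
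C\Big(\frac1T\sum_tJ_{it}\Big)^{1/2}\Big(\sum_t\Delta_{it}^2\Big)^{1/2}=o_p(1)\big(\sqrt T\|u_i\|+1\big).
$$
It follows that $\sqrt Tu_i=O_p(1)$, and then that
$$
\sqrt Tu_i=\Phi_i^{-1}\frac1{\sqrt T}\sum_tZ_{it}f_{0t}+o_p(1).
$$
Exchanging rows and columns gives the result for $v_t$. ∎

### B.1. Complementary lemmas

**Lemma B.1.** *Under the conditions of Theorem 3.2, $\|\Delta\|_{\max}=o_p(1)$. With probability tending to one, $\widehat Z\widehat F=0$ and $\widehat Z^\top\widehat L=0$.*

*Proof.* We first show that, for a small fixed $\eta_0>0$ and large $T$,
$$
\operatorname{rank}M\le r\ \text{ and }\ \|M-M_0\|_{\max}\le\eta_0\quad\Longrightarrow\quad Q(\widehat M)\le Q(M). \tag{B.3}
$$
By the singular value decomposition and Lemma A.2, such an $M$ has a normalized factorization $LF^\top$ with $S=I_r$. Its rows satisfy
$$
f_t=\frac1N\sum_iM_{it}l_i,\qquad l_i=(F^\top F/T)^{-1}\frac1T\sum_tM_{it}f_t,
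$$
and the same identities hold for the true parameters. Subtracting them and using Lemma A.2 and Cauchy–Schwarz shows that every row is within $C\eta_0$ of its true value. If $C\eta_0<\rho$, then $(L,F)\in\Theta$, which proves (B.3).

Now fix a small $\gamma>0$. Call row $i$ bad if $\|u_i\|>\gamma$, and column $t$ bad if $\|v_t\|>\gamma$. The total number $m$ of bad rows and columns is at most $(\|U\|_F^2+\|V\|_F^2)/\gamma^2=O_p(1)$. Reset the corresponding $\widehat l_i$ and $\widehat f_t$ to their true values, and let $M'$ be the resulting product. Since $\|M'-M_0\|_{\max}\le C\gamma$, (B.3) gives $Q(\widehat M)\le Q(M')$.

In a bad row $i$,
$$
\widehat M_{it}=M_{0,it}+f_{0t}^\top u_i+O(\|v_t\|),\qquad M'_{it}=M_{0,it}+O(\|v_t\|).
$$
By (2.1) and the Lipschitz property of $H_\tau$, this row contributes to $Q(\widehat M)-Q(M')$ at least
$$
\kappa\sum_tW_{it}(f_{0t}^\top u_i)^2-\sum_tZ_{it}f_{0t}^\top u_i-C\sqrt T\|V\|_F
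\ \ge\ T\{\kappa p\,\sigma_{T,r}\gamma^2-o_p(1)\}.
$$
The remainder is uniform in $i$. Indeed, the $u_i$ are bounded, and by Hoeffding's inequality and a union bound, both $\sum_tZ_{it}f_{0t}$ and $\sum_t(W_{it}-\mathbb EW_{it})f_{0t}f_{0t}^\top$ are $O_p(\sqrt{T\log N})$ uniformly in $i$.

Bad columns are treated in the same way. Cells outside the bad rows and columns contribute nothing. At most $m^2$ cells are counted twice, and each contributes a bounded amount. Thus, with probability tending to one,
$$
0\ge Q(\widehat M)-Q(M')\ge c\gamma^2Nm-Cm^2.
$$
Since $m=O_p(1)$, this forces $\mathbb P(m=0)\to1$. As $\gamma$ is arbitrary, $\|\Delta\|_{\max}=o_p(1)$.

Finally, when $\|\Delta\|_{\max}<\eta_0$, (B.3) shows that $(\widehat L,\widehat F)$ is an unconstrained local minimizer of the differentiable function $Q(LF^\top)$. Its gradient therefore vanishes. ∎

**Lemma B.2.** *Assume the conditions of Theorem 3.2, and fix $i$ and $t$. Let $a\in\mathbb R^T$ be a function of the errors in row $i$, and let $b\in\mathbb R^N$ be a function of the errors in column $t$, both with entries bounded by a constant. Then $a^\top V=o_p(\sqrt N)$ and $b^\top U=o_p(\sqrt N)$.*

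*Proof. Step 1.* Let $G$ be an $N\times T$ matrix that is a function of the errors in row $i$, with $\|G\|_F\le C$. We show that
$$
\langle G,\Delta\rangle=o_p(\sqrt N). \tag{B.4}
$$
The same proof applies to a function of column $t$. We test the first-order conditions against a Riesz representer, a device familiar from sieve estimation (Shen, 1997).

Let $\mathcal X=\{AF_0^\top+L_0B^\top:A\in\mathbb R^{N\times r},\ B\in\mathbb R^{T\times r}\}$. The entries of $\mathbb ED$ lie in $[p,1]$, so there is a unique $X\in\mathcal X$ with
$$
\langle(\mathbb ED)\circ X,X'\rangle=\langle G,X'\rangle\qquad\text{for all }X'\in\mathcal X.
$$
It depends only on row $i$, and taking $X'=X$ gives $\|X\|_F\le C$. We may write $X=AF_0^\top+L_0B^\top$ with $F_0^\top B=0$. The two summands are then orthogonal, so $\|A\|_F+\|B\|_F\le C/\sqrt N$.

Since $\Delta-UV^\top\in\mathcal X$ and $\|UV^\top\|_F=O_p(1)$, (B.2) yields
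$$
\langle G,\Delta\rangle=\langle Z,X\rangle-\langle\widehat Z,X\rangle+\langle R,X\rangle-\langle D-\mathbb ED,\Delta\circ X\rangle+O_p(1).
$$
We bound the four terms in order, using (2.2) and Lemma A.1 for the last three.

1. Conditionally on row $i$, the other rows contribute to $\langle Z,X\rangle$ a centered sum with variance at most $\tau^2\|X\|_F^2$. Row $i$ contributes at most $\|A\|_F\|\sum_sZ_{is}f_{0s}\|+C\sqrt T\|B\|_F$ in absolute value. Both contributions are $O_p(1)$.

2. By (B.1), $\langle\widehat Z,X\rangle=-\langle\widehat Z,AV^\top+UB^\top\rangle$. This is $O_p(1)$, because $\|\widehat Z\|\le\|Z\|+\|\Delta\|_F=O_p(\sqrt N)$.

3. We have $\langle R,X\rangle=o_p(\sqrt N)$, because
$$
\|R\|_F^2\le\langle J,\Delta\circ\Delta\rangle\le C\eta\|\Delta\|_F^2+2r\eta\|J-\mathbb EJ\|\,\|\Delta\|_F=o_p(N).
$$

4. The last term is at most $2r\eta\|D-\mathbb ED\|\,\|X\|_F=o_p(\sqrt N)$ in absolute value.

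This proves (B.4).

*Step 2.* We use the normalization to remove the rotation, as Bai and Ng (2013) do for PCA. Put $\Omega=L_0^\top U/N$. From $\widehat F=\widehat M^\top\widehat L/N$ we get
$$
V=F_0\Omega+\Delta^\top L_0/N+\Delta^\top U/N.
$$
Apply (B.4) with $G=xa^\top/N$, for each column $x$ of $L_0$. Since $a^\top\Delta^\top U/N=O_p(1)$, this gives
$$
a^\top V=a^\top F_0\Omega+o_p(\sqrt N). \tag{B.5}
$$
Taking the columns of $F_0$ for $a$ shows that $F_0^\top V/T=\Sigma_T\Omega+o_p(N^{-1/2})$. The normalization of the loadings gives $\Omega+\Omega^\top=-U^\top U/N=O_p(1/N)$. Therefore
$$
\widehat F^\top\widehat F/T-\Sigma_T=\Sigma_T\Omega-\Omega\Sigma_T+o_p(N^{-1/2}).
$$
The left side is diagonal, so $(\sigma_{T,j}-\sigma_{T,h})\Omega_{jh}=o_p(N^{-1/2})$ for $j\ne h$. The diagonal entries of $\Omega$ are $O_p(1/N)$. Hence $\Omega=o_p(N^{-1/2})$, and (B.5) proves the claim for $a$.

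We now also have $F_0^\top V/T=o_p(N^{-1/2})$. Since $\Delta=UF_0^\top+\widehat LV^\top$, the column version of (B.4) gives
$$
b^\top U\Sigma_T=b^\top\Delta F_0/T-b^\top\widehat L\,(V^\top F_0/T)=o_p(\sqrt N).\qquad\blacksquare
$$

## C. Proof of Theorem 3.3

Put $\widehat M^k=\widehat L^k\widehat F^{k\top}$. The closure condition and the continuity of $Q$ give $Q(\widehat M^k)\le Q(M_0)$. By compactness, $\|\widehat M^k-M_0\|_{\max}$ is bounded by a constant. Proposition 2.1 with $q=k+r$ and Lemma A.1 then give $\|\widehat M^k-M_0\|_F/\sqrt{NT}=O_p(n^{-1/2})$.

The nonzero singular values of $\widehat M^k/\sqrt{NT}$ are the $\widehat\sigma_j^{1/2}$, and those of $M_0/\sqrt{NT}$ are the $\sigma_{T,j}^{1/2}$. By Weyl's inequality for singular values, $\widehat\sigma_j\to\sigma_j>0$ in probability for $j\le r$, and $\widehat\sigma_j=O_p(1/n)$ for $j>r$. Since $P\to0$ and $nP\to\infty$, exactly $r$ of the $\widehat\sigma_j$ exceed $P$ with probability tending to one. ∎
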